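\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\ECal}{\mathcal{E}}
\newcommand{\GCal}{\mathcal{G}}
\newcommand{\op}{\textnormal{op}}
\newcommand{\nuc}{\textnormal{nuc}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\begin{center}
{\bf\LARGE The Stochastic Cost of Row Normalization in Muon}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper determines the worst-case stochastic complexity of NorMuon in operator-norm geometry. For $m\times n$ matrices, \citet{ZL-Row} proved a lower bound of $\Omega(m\Delta L\epsilon^{-2})$ with exact gradients and an upper bound of $O(m\Delta L\epsilon^{-2}+m^2\Delta L\sigma^2\epsilon^{-4})$ with stochastic gradients. They left one question open: \textit{Is the factor $m^2$ necessary?} We show that it is. For all $m\geq4$ and $n\geq7$, we prove a lower bound of $\Omega(m\Delta L\epsilon^{-2}+m^2\Delta L\sigma^2\epsilon^{-4})$ for all momentum parameters and a broad class of deterministic adaptive step sizes. For sufficiently wide matrices, a single objective and a single oracle force the same bound on every nonnegative step-size rule, including randomized rules and line searches with full knowledge of the objective. The stochastic term exceeds the best previous lower bound, and the complexity of Muon, by a factor of $m^2/\min\{m,n\}$.
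\end{abstract}

\section{Introduction}
Optimizers that treat weights as matrices are now widely used in language model pretraining. Muon~\citep{Jordan} moves along the polar factor of the gradient momentum. NorMuon~\citep{Li} then rescales each row of this factor, so that different neurons receive updates of similar size. The extra step helps in experiments, and \citet{Dewulf} relate the gain to neurons that Muon leaves almost untouched.

Worst-case analysis points the other way. Let $\Delta$ be the initial objective gap, $L$ the smoothness constant in the operator norm, and $\sigma^2$ the noise variance in the nuclear norm. \citet{ZL-Row} showed that NorMuon with exact gradients needs $\Theta(m\Delta L\epsilon^{-2})$ iterations to reach an $\epsilon$-stationary point, whereas Muon needs $O(\Delta L\epsilon^{-2})$. With noise, however, the $\epsilon^{-4}$ term dominates at high accuracy, and its dimension dependence was unknown. Their upper bound has the coefficient $m^2$. The available lower bound has the coefficient $\min\{m,n\}$, which Muon attains~\citep{ZL-Tight}. These results left open whether row normalization has any cost in the leading term.

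In this paper, we close the gap. The construction of \citet{ZL-Row} keeps the iterates on a line and fits the objective to the step sizes. Noise that changes the update direction breaks this argument, because the iterates can then zigzag and follow a descent direction that was previously unavailable. We instead build objectives that act as ratchets. One coordinate moves uphill in whichever direction it travels, except for a short distance after each reversal. Row normalization lets a slope of order $\epsilon/\sqrt m$ in this coordinate cancel all other progress. Noise can hide so small a slope for about $m\sigma^2\epsilon^{-2}$ iterations at a time.

\paragraph{Contributions.} We answer the question posed after Theorem~3.3 of \citet{ZL-Row}, under their smoothness and noise assumptions.
\begin{enumerate}
\item We prove the lower bound $\Omega(m\Delta L\epsilon^{-2}+m^2\Delta L\sigma^2\epsilon^{-4})$ for tall, square and wide matrices (Theorem~\ref{thm:shape}). It matches the known upper bound in $m$, $\Delta$, $L$, $\sigma$ and $\epsilon$. Neither dimension has to grow as $\epsilon\to0$, and the objective does not depend on the tuning of the algorithm.
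\item When $n\geq m\Delta L\epsilon^{-2}$, we prove the same bound with one instance for all momentum parameters and all step-size rules (Theorem~\ref{thm:all}). The earlier lower bound covers only deterministic rules and uses a different instance for each rule. Thus even the $\epsilon^{-2}$ term is new in this generality, and it needs only an arbitrarily small $\sigma>0$.
\end{enumerate}

\paragraph{Related works.} The closest work is \citet{ZL-Row}. From it we take the model and the idea that a gradient concentrated on few rows loses a factor $\sqrt m$ of alignment under row normalization. \citet{ZL-Tight} prove that every method using only stochastic gradients needs $\Omega(\min\{m,n\}\Delta L\sigma^2\epsilon^{-4})$ samples when $\max\{m,n\}$ is large, and that Muon attains this rate. \citet{Hubler} obtain such a bound for zero-respecting methods. Since these bounds also apply to Muon, they cannot detect a cost of row normalization. \citet{Tao} prove tight bounds for Muon and for SGD with momentum, using constant step sizes and a matrix bound on the noise covariance. Their SGD bound is quadratic in the smaller dimension. Ours concerns a different update and is quadratic in the number of rows, even when $n=7$. Appendix~\ref{app:related} credits the proof techniques that we borrow.

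\section{Preliminaries and Technical Background}
We recall the algorithm, the problem class, and the upper bound that we will match.

\subsection{Matrix optimization and NorMuon}
We minimize a differentiable function $F:\br^{m\times n}\to\br$ from a given point $X_0$. We write $\|\cdot\|_\op$, $\|\cdot\|_\nuc$ and $\|\cdot\|_F$ for the operator, nuclear and Frobenius norms, and $\|\cdot\|$ for the Euclidean norm. If $Z=Q_1\Sigma Q_2^\top$ is a compact singular value decomposition, then $\operatorname{Polar}(Z)=Q_1Q_2^\top$, and $\operatorname{Polar}(0)=0$. Algorithm~\ref{alg} is Algorithm~1 of \citet{ZL-Row} with exact polar computation, which is also the setting of their lower bound. We use the convention $0/0=0$.

\begin{algorithm}[!t]
\caption{NorMuon}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $X_0$, parameters $\beta_1,\beta_2,\alpha$, and a step-size rule. Set $M_0=0$ and $v_0=0$.
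\For{$t=0,1,\ldots$}
\State $G_t\gets G(X_t,\xi_t)$ for a fresh sample $\xi_t$.
\State $M_{t+1}\gets\beta_1M_t+(1-\beta_1)G_t$ and $O_{t+1}\gets\operatorname{Polar}(M_{t+1})$.
\State $v_{t+1}\gets\beta_2v_t+\frac{1-\beta_2}{n}\operatorname{diag}(O_{t+1}O_{t+1}^\top)$.
\State $[\overline O_{t+1}]_{i,:}\gets[O_{t+1}]_{i,:}/(\sqrt{v_{t+1,i}}+\alpha)$ for $i=1,\ldots,m$.
\State $X_{t+1}\gets X_t-0.2\sqrt{mn}\,\eta_t\,\overline O_{t+1}/\|\overline O_{t+1}\|_F$.
\EndFor
\end{algorithmic}
\end{algorithm}

We call the parameters \emph{admissible} if
\begin{equation}\label{eq:admissible}
\beta_1,\beta_2\in[0,1),\qquad 0\leq\alpha\leq\sqrt{\tfrac{1-\beta_2}{mn}}.
\end{equation}
This includes the value $\alpha=0$ required by the earlier lower bound. It also includes $\alpha=10^{-10}$ with $\beta_2=0.95$ whenever $mn\leq5\cdot10^{18}$.

\subsection{Assumptions and basic properties}
Throughout, $\Delta,L,\sigma>0$, and the samples $\xi_0,\xi_1,\ldots$ are independent and identically distributed.
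\begin{assumption}\label{ass:smooth}
We have $F(X_0)-\inf F\leq\Delta$ and $\|\nabla F(X)-\nabla F(Y)\|_\nuc\leq L\|X-Y\|_\op$ for all $X,Y$.
\end{assumption}
\begin{assumption}\label{ass:noise}
For all $X$, we have $\EE[G(X,\xi)]=\nabla F(X)$ and $\EE[\|G(X,\xi)-\nabla F(X)\|_\nuc^2]\leq\sigma^2$.
\end{assumption}
The next result is Theorem~3.3 of \citet{ZL-Row} for exact polar computation, with the horizon given in its proof. We use it only to conclude that our lower bounds are tight.
\begin{theorem}[Zhang and Lin]\label{thm:upper}
Suppose that Assumptions~\ref{ass:smooth} and~\ref{ass:noise} hold. Let $0<\epsilon<\sqrt{\Delta L}$, $\beta_2\in[0,1)$, $\alpha\geq0$ and $\kappa=\sqrt{(1-\beta_2)/m}$. With
\[
1-\beta_1=\min\left\{1,\tfrac{\kappa^2\epsilon^2}{64\sigma^2}\right\},\qquad \eta_t\equiv\tfrac{\kappa(1-\beta_1)\epsilon}{3.2L\sqrt{mn}},\qquad T=\left\lceil\tfrac{64\Delta L}{\kappa^2(1-\beta_1)\epsilon^2}\right\rceil,
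\]
Algorithm~\ref{alg} satisfies $\frac1T\sum_{t<T}\EE[\|\nabla F(X_t)\|_\nuc]\leq\epsilon$.
\end{theorem}

\section{Main Results}
We state two lower bounds and then describe their constructions. The complete proofs are in Appendix~\ref{app:proofs}. Below, $c>0$ is a sufficiently small numerical constant. Both theorems have the conclusion
\begin{equation}\label{eq:hard}
\PP\left(\|\nabla F(X_t)\|_\nuc\geq2\epsilon\ \textnormal{ for all }\ 0\leq t\leq c\left(\frac{m\Delta L}{\epsilon^2}+\frac{m^2\Delta L\sigma^2}{\epsilon^4}\right)\right)\geq\frac9{10}.
\end{equation}
In particular, any iterate selected from this range has expected gradient norm larger than $\epsilon$.

\subsection{Arbitrary aspect ratio}
We call a step-size rule \emph{positive deterministic} if $\eta_t>0$ is a deterministic function of
\[
\{(X_s,F(X_s),\nabla F(X_s))\}_{s\leq t},\qquad \{G_s\}_{s<t},\qquad\textnormal{and the singular values of }G_t.
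\]
Examples are all positive schedules, the positive rules considered by \citet{ZL-Row}, and rules of AdaGrad-Norm type. No upper bound, monotonicity or continuity is required.

\begin{theorem}\label{thm:shape}
Let $m\geq4$, $n\geq7$ and $0<\epsilon\leq c\sqrt{\Delta L}$. There is a function $F$ satisfying Assumption~\ref{ass:smooth} with the following property. For all admissible parameters and every positive deterministic rule, there is an oracle satisfying Assumption~\ref{ass:noise} under which Algorithm~\ref{alg} satisfies Eq.~\eqref{eq:hard}.
\end{theorem}

The constant step size of Theorem~\ref{thm:upper} is a positive deterministic rule. The two theorems therefore determine the complexity.
\begin{corollary}\label{cor:tight}
In the setting of Theorem~\ref{thm:shape}, fix admissible $\beta_2$ and $\alpha$, and output a uniformly random iterate. With the best choice of $\beta_1$ and of a positive deterministic rule, the number of oracle calls that NorMuon needs to guarantee an expected gradient nuclear norm of at most $\epsilon$ is
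\[
\Theta\left(\frac{m\Delta L}{\epsilon^2}+\frac{m^2\Delta L\sigma^2}{\epsilon^4}\right).
\]
Only the constant in the upper bound depends on $\beta_2$.
\end{corollary}
For small $\epsilon$, Muon needs $O(\min\{m,n\}\Delta L\sigma^2\epsilon^{-4})$ samples~\citep{ZL-Tight}. Hence row normalization costs a factor $\Omega(m)$ for square matrices and $\Omega(m^2/n)$ for tall ones.

\subsection{Arbitrary step-size rules}
A \emph{general} step-size rule chooses $\eta_t\geq0$ as a measurable function of $\xi_0,\ldots,\xi_t$ and of a random seed independent of the samples. The rule may be designed with full knowledge of $F$ and $G$. For example, it may wait with zero steps until the direction is favorable and then run a line search on $F$.

\begin{theorem}\label{thm:all}
Let $m\geq4$, $0<\epsilon\leq c\sqrt{\Delta L}$ and $n\geq m\Delta L\epsilon^{-2}$. There is a single pair $(F,G)$ satisfying Assumptions~\ref{ass:smooth} and~\ref{ass:noise} such that Algorithm~\ref{alg} satisfies Eq.~\eqref{eq:hard} for all admissible parameters and every general step-size rule.
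\end{theorem}
For these dimensions, Corollary~\ref{cor:tight} thus extends to general rules, even if the algorithm is tuned separately for each instance.

Both theorems also cover two variants, as we check after Lemma~\ref{lem:reduction}. The first rescales the update to have the Frobenius norm of $O_{t+1}$, as is done in practice. The second has $\beta_2=\alpha=0$ and uses approximate polar computation: it applies any function that is positive on $(0,1]$ to the nonzero singular values of $M_{t+1}/\|M_{t+1}\|_F$.

\subsection{Proof sketches}
\paragraph{Reduction.} We use matrices with four rank-one blocks, described by scalars $y,q,x$ and a vector $z$. The block $y$ occupies at most three rows, and each other block occupies about $m/3$ rows. NorMuon normalizes the momentum of each block separately. It moves $q$, $x$ and $z$ by a common distance, and moves $y$ by only $O(m^{-1/2})$ times that distance. We give $y$ the slope $2\epsilon$, which keeps the gradient large. The resulting decrease per unit of path length is at most $\nu=\Theta(\epsilon/\sqrt m)$. The coordinate $q$ always increases, so it records the path length.

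The slope in $x$ is $O(\nu)$. The oracle can therefore reveal it with probability only $p=\Theta(\nu^2/(\nu^2+\sigma^2))$, which makes reversals of $x$ rare. The gradient in $z$ vanishes at all iterates. Because the block is normalized, arbitrarily small noise then decides where $z$ moves.

\paragraph{The ratchet.} As a function of $x$, the objective in Theorem~\ref{thm:shape} is a valley whose position and height are set by $z$. While $x$ climbs one side, the oracle steers $z$ so that the other side follows close behind. After a reversal, $x$ descends for a distance $O(\nu/L)$ and then climbs again. Climbing cancels the decrease due to $y$, so each reversal gains only $O(\nu^2/L)$. Lowering the objective by $\Delta/2$ takes
\[
\Omega\left(\frac{\Delta L}{\nu^2}\cdot\frac1p\right)=\Omega\left(\frac{m\Delta L}{\epsilon^2}\left(1+\frac{m\sigma^2}{\epsilon^2}\right)\right)
\]
iterations. We flatten the objective below that level to make it bounded below.

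\paragraph{Unknown step lengths.} This steering uses the length of the next step, which a general rule does not disclose. For Theorem~\ref{thm:all}, we replace the valley by a chain of switches. Each switch has its own coordinate of $z$ and stays on once that coordinate is large, so a long step cannot overshoot it. Turning on a switch selects a bounded periodic piece of the objective that is suitable for both directions of $x$. Each switch gains $O(\nu^2/L)$, and new switches become available at rate $p$.

\section{Conclusion}
We showed that the stochastic upper bound of \citet{ZL-Row} is tight, so the worst-case cost of row normalization persists in the leading $\epsilon^{-4}$ term. For wide matrices, no step-size rule removes it. Our constructions use $\sigma>0$, low-rank momentum, and state-dependent noise with rare large values, and we do not claim that they model pretraining. They leave open general rules for tall matrices, randomized rules when $\sigma=0$, the case $n\leq6$, and approximate polar computation with $\beta_2>0$ or $\alpha>0$.

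\appendix
\section{Further Related Works}\label{app:related}
\paragraph{Lower bound techniques.} Revealing a gradient component with probability $p$ and scaling it by $1/p$ is the device of \citet{Arjevani}. Our chain of switches is in the spirit of the zero-chains of \citet{Carmon}, and the cutoffs $\Gamma_j$ below resemble the smoothed progress indicators of \citet{Arjevani}. \citet{Drori} keep the gradient of SGD large along one direction while noise in other directions offsets the decrease. Rare large samples that let typical samples mislead an optimizer appear in \citet{Reddi} and \citet{Karimireddy}. For Adam, \citet{KimFan} combine a flattened affine objective with a control coordinate that such samples drive uphill. We use these ideas freely. The new ingredients are the two ratchets and their steering through a block with zero gradient, which let us handle momentum parameters arbitrarily close to one.

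\paragraph{Other analyses of row normalization.} \citet{ZhangYu} observe that exact NorMuon reduces to a rescaled Muon when the momentum has full row rank. This is consistent with our results, since our momentum has rank four. \citet{KimSongYun} study the benefits of row normalization for generalization, which our stationarity bounds do not address.

\section{Missing Proofs}\label{app:proofs}
\subsection{A reduction common to both theorems}
Let $K\geq20$ be a numerical constant, large enough for the two constructions below, and assume $\epsilon\leq\sqrt{\Delta L}/(230K)$. Set
\begin{gather*}
\lambda=\tfrac9{\sqrt m},\qquad \nu=2\lambda\epsilon,\qquad R=\tfrac{8K\nu}L,\qquad N=\left\lfloor\tfrac{\Delta L}{32K^2\nu^2}\right\rfloor,\\
p=\left(1+\tfrac{\sigma^2}{4K^2\nu^2}\right)^{-1},\qquad T=\left\lfloor\tfrac N{20p}\right\rfloor,\qquad \rho=\tfrac1{20T},\qquad \tau=\tfrac{\sigma\sqrt\rho}{5\nu}.
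\end{gather*}
Since $\nu\leq9\epsilon$, we have $N\geq20$. Hence $T\geq1$ and, for a small numerical $c$,
\begin{equation}\label{eq:T}
T\geq\frac N{40p}\geq\frac{\Delta L}{2560K^2\nu^2}\left(1+\frac{\sigma^2}{4K^2\nu^2}\right)\geq c\left(\frac{m\Delta L}{\epsilon^2}+\frac{m^2\Delta L\sigma^2}{\epsilon^4}\right).
\end{equation}

\paragraph{Blocks.} Let $k=\lfloor(m-1)/3\rfloor$, so that $k\geq m/6$. Partition the rows into $I_0,I_1,I_2,I_3$ with $|I_1|=|I_2|=|I_3|=k$ and $1\leq|I_0|\leq3$. Let $b_i=\mathbf 1_{I_i}/\sqrt{|I_i|}$, and let $e_1,\ldots,e_n$ be the standard basis of $\br^n$. For $r\leq n-3$, $y\in\br$ and $w=(q,x,z)\in\br\times\br\times\br^r$, define
\[
\ECal(y,w)=y\,b_0e_1^\top+q\,b_1e_2^\top+x\,b_2e_3^\top+b_3\sum_{i=1}^rz_ie_{3+i}^\top.
\]
The four blocks use disjoint rows and columns, so their singular values are $|y|,|q|,|x|,\|z\|$. Thus $\ECal^*\ECal$ is the identity, where $\ECal^*$ is the adjoint. The Cauchy--Schwarz inequality and duality give
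\begin{equation}\label{eq:norms}
\|\ECal(y,w)\|_\nuc\leq2\|(y,w)\|,\qquad \|\ECal^*X\|\leq2\|X\|_\op.
\end{equation}
The \emph{coordinates} of a matrix $X$ are $(y,w)=\ECal^*(X-X_0)/R$.

\paragraph{Objective.} A \emph{profile} is a differentiable function $f:\br^{2+r}\to\br$ such that
\begin{equation}\label{eq:profile}
f(0)=0,\qquad \nabla f\textnormal{ is $K$-Lipschitz},\qquad \|\nabla f\|\leq K\sqrt N,\qquad |\partial_xf|\leq K.
\end{equation}
Given a profile, define
\[
V(X)=\nu R\left(\tfrac y\lambda+f(w)\right),\qquad F(X)=\Psi(V(X)),
\]
where $\Psi(0)=0$ and $\Psi'(s)=\min\{1,\max\{0,\frac32+\frac s\Delta\}\}$. Note that $\Psi(s)=s$ for $s\geq-\Delta/2$ and that $\inf\Psi=-\Delta$.

\paragraph{Oracle.} Let $\xi=(\omega,\iota,U)$ have independent components $\omega\sim\operatorname{Bernoulli}(p)$, $\iota\sim\operatorname{Bernoulli}(\rho)$ and $U\sim\operatorname{Uniform}(0,1)$. A \emph{signal} is a measurable function $h(X,\omega,U)=(\tau/2,h^x,h^z)\in\br^{2+r}$ with $|h^x|\leq\tau/2$ and $\|h^z\|\leq\tau/2$. Let $\bar h(X)=\EE[h(X,\omega,U)]$, and let $\Pi$ be the orthogonal projection onto the span of $b_2e_3^\top$. Define
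\[
G(X,\xi)=\begin{cases}
\nabla F(X)+(\frac\omega p-1)\Pi\nabla F(X)-\nu\ECal(0,h(X,\omega,U)),&\iota=0,\\[2pt]
\nabla F(X)+\frac{1-\rho}\rho\,\nu\ECal(0,\bar h(X)),&\iota=1.
\end{cases}
\]

\begin{lemma}\label{lem:valid}
For every profile and every signal, $F$ and $G$ satisfy Assumptions~\ref{ass:smooth} and~\ref{ass:noise}.
\end{lemma}
\begin{proof}
We have $F(X_0)=0$ and $F\geq-\Delta$. Since $\nabla V=\ECal(2\epsilon,\nu\nabla f(w))$, Eqs.~\eqref{eq:norms} and~\eqref{eq:profile} give
\[
\|\nabla V(X)-\nabla V(Y)\|_\nuc\leq\tfrac{4K\nu}R\|X-Y\|_\op=\tfrac L2\|X-Y\|_\op
\]
and $\|\nabla V\|_\nuc\leq2\epsilon+2K\nu\sqrt N\leq\sqrt{\Delta L/2}$. The function $\Psi'$ takes values in $[0,1]$ and is $\Delta^{-1}$-Lipschitz. Hence $\nabla F=\Psi'(V)\nabla V$ has Lipschitz constant at most $\frac L2+\frac1\Delta\cdot\frac{\Delta L}2=L$.

The oracle is unbiased because $\EE[\omega/p]=1$ and the two signal terms cancel in expectation. Using $\|\Pi\nabla F\|_\nuc\leq K\nu$ and $\|h\|\leq\tau$, we obtain
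\[
\EE[\|G-\nabla F\|_\nuc^2]\leq2\,\tfrac{1-p}pK^2\nu^2+8\nu^2\tau^2+\tfrac{4\nu^2\tau^2}\rho\leq\tfrac{\sigma^2}2+\tfrac{12\sigma^2}{25}\leq\sigma^2.\qedhere
\]
\end{proof}

We now describe the iterates. Let $(y_t,w_t)$ be the coordinates of $X_t$, write $q_t$ and $x_t$ for the first two entries of $w_t$, and let $h_t=h(X_t,\omega_t,U_t)$. Starting from $\mu^x_0=0$ and $\mu^z_0=0$, define
\begin{equation}\label{eq:mu}
\mu^x_{t+1}=\beta_1\mu^x_t-\tfrac{\omega_t}p\partial_xf(w_t)+h^x_t,\qquad \mu^z_{t+1}=\beta_1\mu^z_t+h^z_t.
\end{equation}
We call a point $w=(q,x,z)$ \emph{good} if
\[
\partial_qf(w)\leq0,\qquad \nabla_zf(w)=0,\qquad f(w)\geq q-KN.
\]

\begin{lemma}\label{lem:reduction}
Fix admissible parameters and $t\geq0$. Suppose that, for every $s<t$, the point $w_s$ is good, $\iota_s=0$, $\mu^x_{s+1}\neq0$ and $\mu^z_{s+1}\neq0$. Then, for every $s<t$,
\begin{equation}\label{eq:step}
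w_{s+1}=w_s+\gamma_s(1,d_s,\zeta_s),\qquad d_s=\sign(\mu^x_{s+1}),\qquad \zeta_s=\mu^z_{s+1}/\|\mu^z_{s+1}\|.
\end{equation}
Here $\gamma_s$ is $\eta_s$ times a positive number that depends only on $s,m,n,\beta_2,\alpha$ and $R$. If $w_t$ is also good, then $\|\nabla F(X_t)\|_\nuc\geq2\epsilon$. If moreover $\iota_t=0$, then
\begin{equation}\label{eq:sample}
G_t=-\nu\ECal\left(-\tfrac1\lambda,\ \tfrac\tau2-\partial_qf(w_t),\ h^x_t-\tfrac{\omega_t}p\partial_xf(w_t),\ h^z_t\right).
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $t$, with the additional claim $y_t\geq-\lambda q_t$, which is clear for $t=0$. If this claim holds and $w_t$ is good, then
\[
V(X_t)\geq\nu R(f(w_t)-q_t)\geq-\nu RKN\geq-\Delta/4.
\]
So $\nabla F(X_t)=\ECal(2\epsilon,\nu\nabla f(w_t))$, which gives the gradient bound and Eq.~\eqref{eq:sample}.

To pass from $t$ to $t+1$, we use Eq.~\eqref{eq:sample} at all times $s\leq t$. It shows that
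\[
M_{s+1}=-(1-\beta_1)\nu\,\ECal(\mu^y_{s+1},\mu^q_{s+1},\mu^x_{s+1},\mu^z_{s+1})
\]
for some $\mu^y_{s+1}<0$ and $\mu^q_{s+1}>0$. Therefore $O_{s+1}=-\ECal(-1,1,d_s,\zeta_s)$. Each row of this matrix in $I_i$ has squared norm $1/|I_i|$. Hence $v_{t+1}$ equals $\vartheta/(n|I_i|)$ on $I_i$, where $\vartheta=1-\beta_2^{t+1}\geq1-\beta_2$. It follows that $\overline O_{t+1}$ is a positive multiple of $-\ECal(-\lambda_t,1,d_t,\zeta_t)$, where, by Eq.~\eqref{eq:admissible},
\[
\lambda_t=\frac{\sqrt{\vartheta/(nk)}+\alpha}{\sqrt{\vartheta/(n|I_0|)}+\alpha}\leq2\sqrt{\frac3k}\leq\lambda.
\]
This proves Eq.~\eqref{eq:step} at time $t$, with $\gamma_t=0.2\sqrt{mn}\,\eta_t/(R\sqrt{3+\lambda_t^2})$. It also gives $y_{t+1}=y_t-\lambda_t\gamma_t\geq-\lambda q_{t+1}$.
\end{proof}

The update rule enters our proofs only through this lemma. For the first variant described after Theorem~\ref{thm:all}, the factor $0.2\sqrt{mn}$ becomes $\|O_{t+1}\|_F=2$. For the second, each block of $O_{t+1}$ is multiplied by a positive scalar, which row normalization with $\beta_2=\alpha=0$ removes. So the lemma holds for both variants.

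Finally, let $\GCal$ be the event that $\iota_t=0$ for all $t<T$ and $\sum_{t<T}\omega_t\leq N-1$. A union bound and Markov's inequality give
\begin{equation}\label{eq:event}
\PP(\GCal)\geq1-T\rho-\tfrac{Tp}N\geq\tfrac9{10}.
\end{equation}
By Lemmas~\ref{lem:valid} and~\ref{lem:reduction} and Eqs.~\eqref{eq:T} and~\eqref{eq:event}, it suffices to find a profile and a signal such that, almost surely on $\GCal$,
\begin{equation}\label{eq:goal}
w_0,\ldots,w_T\textnormal{ are good},\qquad \mu^x_t\neq0\textnormal{ and }\mu^z_t\neq0\textnormal{ for }1\leq t\leq T.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:shape}}
Take $r=4$. Let $S(s)=2s-\frac1\pi\sin(2\pi s)$. This function is nondecreasing, $S(s+1)=S(s)+2$, and $S'$ vanishes at the integers. Let $H(0)=0$ and $H'(s)=\max\{-1,\min\{1,s\}\}$. Define
\begin{equation}\label{eq:f1}
f(q,x,z)=S(z_1)+S(z_2)+H(\delta),\qquad \delta=x+S(z_1)-S(z_2).
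\end{equation}
The only nonzero partial derivatives are
\begin{equation}\label{eq:partials}
\partial_xf=H'(\delta),\qquad \partial_{z_1}f=S'(z_1)(1+H'(\delta)),\qquad \partial_{z_2}f=S'(z_2)(1-H'(\delta)).
\end{equation}
They are bounded and Lipschitz with numerical constants, so $f$ is a profile when $K$ is large enough.

We first specify how $z_1$ and $z_2$ should respond to the motion of $x$, using $q$ as continuous time.
\begin{lemma}\label{lem:ratchet}
Let $x(\cdot)$ be a continuous piecewise linear function on $[0,Q]$ with $x(0)=0$, slopes $\pm1$, and $J$ changes of slope. Start $(z_1,z_2)$ at $(0,0)$. On each interval $[2i,2i+2]\cap[0,Q]$, $i=0,1,\ldots$, give it the constant velocity
\[
(0,\tfrac12)\ \textnormal{ if }\delta(2i)\geq5,\qquad (\tfrac12,0)\ \textnormal{ if }\delta(2i)\leq-5,\qquad (0,0)\ \textnormal{ otherwise}.
\]
Then $\nabla_zf=0$ and $f\geq q-20(J+1)$ along this path, for all $q\in[0,Q]$.
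\end{lemma}
\begin{proof}
Both $z_1(2i)$ and $z_2(2i)$ are integers, so a coordinate at rest has $S'=0$. On an interval where $z_2$ moves, each of $x$ and $S(z_2)$ changes by at most $2$, so $\delta\geq1$ throughout. Similarly, $\delta\leq-1$ when $z_1$ moves. Eq.~\eqref{eq:partials} now gives $\nabla_zf=0$.

If $|\delta(2i)|<5$, then $|\delta(2i+2)|<7$. If $5\leq|\delta(2i)|\leq7$, then $1\leq|\delta(2i+2)|\leq7$, because $S$ increases by exactly $2$ at the moving coordinate. By induction, $|\delta(2i)|\leq7$ for all $i$, and $|\delta|\leq9$ everywhere.

Since $\nabla_zf=0$, the derivative of $f$ along the path is $H'(\delta)x'$ almost everywhere. Consider a maximal interval with $x'=1$. Whenever $\delta<1$, the coordinate $z_2$ is at rest and $\delta'\geq1$. So $\delta$ is at least $1$ after at most $10$ units of time, and remains so for the rest of the interval. The derivative of $f$ is at least $-1$ before that moment and equals $1$ afterwards. Thus $f-q$ decreases by at most $20$ on the interval. The case $x'=-1$ is symmetric, and there are $J+1$ intervals.
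\end{proof}
The response in Lemma~\ref{lem:ratchet} has speed at most $\frac12$. Its value at time $q$ depends only on the restriction of $x$ to $[0,q]$.

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:shape}.}
The profile in Eq.~\eqref{eq:f1} fixes $F$. Given the parameters and the rule, we construct a signal that does not depend on $U$.

Consider all binary strings $(\omega_0,\ldots,\omega_{t-1})$ with $t\leq T$ and at most $N-1$ ones. We process them in order of length. To each string we attach the run of Algorithm~\ref{alg} with these samples and with $\iota_0=\cdots=\iota_{t-1}=0$. We maintain the following properties.
\begin{enumerate}
\item[(a)] The points $w_0,\ldots,w_t$ are good, and $\mu^x_s\neq0$ and $\mu^z_s\neq0$ for $1\leq s\leq t$.
\item[(b)] The entries $(z_1,z_2)$ of these points follow the response of Lemma~\ref{lem:ratchet} to the linear interpolation of $\{(q_s,x_s)\}_{s\leq t}$.
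\item[(c)] For $s<t$, we have $\|h^z_s\|=2^{s-T}\tau$, and $d_s=d_{s-1}$ if $\omega_s=0$. Here $d_{-1}=1$.
\item[(d)] Different strings have different endpoints $X_t$.
\end{enumerate}
The empty string has $w_0=0$, which is good. Suppose that we extend a processed string by $\omega_t$. By (d), the value $h(X_t,\omega_t)$ has not yet been assigned, and assigning it changes no run constructed so far.

First, we choose $h^x_t$. Let $d_t$ be the sign of $\beta_1\mu^x_t-\frac{\omega_t}p\partial_xf(w_t)$ if this number is nonzero, and let $d_t=d_{t-1}$ otherwise. Set $h^x_t=d_t\tau/2$. Then $\mu^x_{t+1}$ is nonzero with sign $d_t$, and $d_t=d_{t-1}$ when $\omega_t=0$.

Second, we fix the norm $\|h^z_t\|=2^{t-T}\tau\leq\tau/2$. By Eq.~\eqref{eq:sample}, the singular values of $G_t$ are now determined, whatever the direction of $h^z_t$. Hence $\eta_t$ and $\gamma_t>0$ are determined, and so are $q_{t+1}=q_t+\gamma_t$ and $x_{t+1}=x_t+\gamma_td_t$. Let $\varpi\in\br^2$ be the increment of the response on $[q_t,q_{t+1}]$. It satisfies $\|\varpi\|\leq\gamma_t/2$.

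Third, we choose the direction. The unit vectors $\zeta\in\br^4$ whose first two entries are $\varpi/\gamma_t$ form a circle of positive radius. Only finitely many endpoints have been constructed, so we can pick such a $\zeta$ for which $w_t+\gamma_t(1,d_t,\zeta)$ differs from the $w$-coordinates of all of them. By (c),
\[
\|\beta_1\mu^z_t\|\leq\sum_{s<t}2^{s-T}\tau<2^{t-T}\tau.
\]
By continuity, there is $\varrho>0$ with $\|\varrho\zeta-\beta_1\mu^z_t\|=2^{t-T}\tau$. Set $h^z_t=\varrho\zeta-\beta_1\mu^z_t$. Then $\mu^z_{t+1}=\varrho\zeta\neq0$, and Lemma~\ref{lem:reduction} gives $w_{t+1}=w_t+\gamma_t(1,d_t,\zeta)$.

Properties (b)--(d) hold by construction. The interpolated path has at most $N-1$ changes of slope. Lemma~\ref{lem:ratchet}, together with $\partial_qf=0$ and $K\geq20$, shows that $w_{t+1}$ is good, which proves (a). After all strings are processed, set $h^x=0$ and $h^z=0$ at all remaining arguments. On $\GCal$, the algorithm follows one of the constructed runs, so Eq.~\eqref{eq:goal} holds. \hfill$\square$

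\subsection{Proof of Theorem~\ref{thm:all}}
Let $P=150$, and write $[s]\in[0,P)$ for the residue of $s\in\br$ modulo $P$. A \emph{label} is a pair $a=(a^+,a^-)\in\{0,\ldots,P-1\}^2$. We take $r=NP^2$ and index the entries of $z$ as $z_{j,a}$, where $1\leq j\leq N$ and $a$ is a label. Since $N\leq m\Delta L/(10368K^2\epsilon^2)$ and $K\geq20$, we have $r+3\leq2r\leq m\Delta L\epsilon^{-2}\leq n$.

Put $u^\pm=(q\pm x)/2$. A step as in Eq.~\eqref{eq:step}, with length $\gamma$ and sign $d$, increases $u^d$ by $\gamma$ and leaves $u^{-d}$ unchanged. Define $a(w)=([\lfloor u^+\rfloor],[\lfloor u^-\rfloor])$.

\paragraph{Periodic pieces.} Fix a smooth $P$-periodic function $\psi$ with $\psi(0)=0$, $\psi'\leq1$ everywhere, and $\psi'=-3$ on $[0,33]$. To obtain one, periodize a smooth bump $g$ with $\mathbf 1_{[0,33]}\leq g\leq\mathbf 1_{[-1,34]}$. Its mean $\bar g$ is less than $\frac14$, so $\psi'=3(\bar g-g)/(1-\bar g)$ works. Define
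\[
\Phi_a(q,x)=\psi(u^+-a^+)+\psi(u^--a^-),\qquad B=4\max|\psi|.
\]
Then $|\Phi_a|\leq B/2$, and
\begin{equation}\label{eq:window}
\min\{[u^+-a^+],[u^--a^-]\}\leq33\quad\Longrightarrow\quad\partial_q\Phi_a\leq\tfrac12(-3+1)=-1.
\end{equation}

\paragraph{Switches.} Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix a smooth $P$-periodic function $\varphi:\br\to[0,1]$ with $\varphi(s)=\chi(s-6)$ on $[-1,19]$. For scalars $s$ and $\ell$, let
\[
\theta(s,\ell)=\varphi(s)\chi(\ell-1)+(1-\varphi(s))\chi(\ell-7)\in[0,1].
\]
We have $\theta=0$ for $\ell\leq1$ and $\theta=1$ for $\ell\geq8$, with zero gradient in both cases. In addition,
\begin{equation}\label{eq:switch}
0\leq\ell<8\ \textnormal{ and }\ \ell\leq s\leq2\ell+2\quad\Longrightarrow\quad\partial_\ell\theta=0\ \textnormal{ and }\ \partial_s\theta\geq0.
\end{equation}
Indeed, here $0\leq s<18$. If $\chi'(\ell-1)\neq0$, then $s<6$ and $\varphi(s)=0$. If $\chi'(\ell-7)\neq0$, then $s>7$ and $\varphi(s)=1$. Finally, $\partial_s\theta=\chi'(s-6)(\chi(\ell-1)-\chi(\ell-7))\geq0$.

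\paragraph{The profile.} For $1\leq j\leq N$, let
\[
\theta_{j,a}=\theta(q-a^+-a^-,z_{j,a}),\qquad \Theta_j=\sum_a\theta_{j,a},\qquad C_j=\sum_a\chi(z_{j,a}-7),
\]
and let $\Theta_{N+1}=0$. Define
\begin{gather*}
\phi_0=(1-\Theta_1)\Phi_{(0,0)},\qquad \phi_j=(1-\Theta_{j+1})\sum_a\theta_{j,a}\Phi_a-B(\Theta_j-C_j)\quad(1\leq j\leq N),\\
\Gamma_j=1-\chi\Big(2\sum_{i\geq j+2}\sum_az_{i,a}^2\Big),\qquad f=q-B\sum_{j=1}^NC_j+\sum_{j=0}^N\Gamma_j\phi_j.
\end{gather*}
We call $w$ \emph{regular of level $J$}, with labels $a_1,\ldots,a_J$, if the nonzero entries of $z$ are exactly $z_{1,a_1},\ldots,z_{J,a_J}$, these entries are positive, and $z_{j,a_j}\geq8$ for $j<J$. We set $a_0=(0,0)$. A regular point is \emph{complete} if $J=0$ or $z_{J,a_J}\geq8$.

\begin{lemma}\label{lem:chain}
The function $f$ satisfies Eq.~\eqref{eq:profile} with a numerical constant $K\geq2B$ that is independent of $N$. At a regular point of level $J\geq1$, it has the same value and gradient as
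\begin{equation}\label{eq:local}
q-B(J-1)+(1-\theta_{J,a_J})\Phi_{a_{J-1}}+\theta_{J,a_J}(\Phi_{a_J}-B).
\end{equation}
At $w=0$, it has the same value and gradient as $q+\Phi_{(0,0)}$.
\end{lemma}
\begin{proof}
Each $\phi_j$ depends on at most $2+2P^2$ variables. Its value, gradient and Hessian are bounded by numerical constants. The same bounds hold for $\Gamma_j$, with the Hessian measured in the operator norm, because its derivatives vanish unless $\sum_{i\geq j+2}\sum_az_{i,a}^2\leq\frac12$. For $j\geq1$, the product $\Gamma_j\phi_j$ vanishes near $w$ unless
\[
\max_az_{j,a}\geq1\qquad\textnormal{and}\qquad\sum_{i\geq j+2}\sum_az_{i,a}^2\leq\tfrac12.
\]
Two indices that differ by at least $2$ cannot both satisfy these conditions. Counting $j=0$, at most three terms of $\sum_j\Gamma_j\phi_j$ contribute near any point, so this sum has a bounded gradient and Hessian. The sum $\sum_jC_j$ is separable in the entries of $z$ and does not depend on $x$. Its Hessian is diagonal and bounded, and its gradient has norm $O(\sqrt N)$. Also $f(0)=2\psi(0)=0$. This proves Eq.~\eqref{eq:profile}.

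Now consider a regular point of level $J\geq1$. For $(j,a)\neq(J,a_J)$, both $\theta_{j,a}$ and $\chi(z_{j,a}-7)$ have zero gradient. They equal $1$ if $j<J$ and $a=a_j$, and equal $0$ otherwise. Hence $\phi_j$ has zero value and gradient for $j\notin\{J-1,J\}$. To first order, we also have $\Gamma_{J-1}=\Gamma_J=1$, $\sum_jC_j=J-1+C_J$, and
\[
\phi_{J-1}=(1-\theta_{J,a_J})\Phi_{a_{J-1}},\qquad \phi_J=\theta_{J,a_J}\Phi_{a_J}-B(\theta_{J,a_J}-C_J).
\]
Adding these terms gives Eq.~\eqref{eq:local}. At $w=0$, only $q$ and $\Gamma_0\phi_0$ contribute, and $\Gamma_0=1$ and $\Theta_1=0$ to first order.
\end{proof}

\paragraph{The signal.} At points that are not regular, set $h^x=0$ and $h^z=0$. Let $w$ be regular of level $J$. A sign $d$ is \emph{safe} at $w$ if $[u^{-d}-a_J^{-d}]\leq17$. A query at $w$ is \emph{active} if $\omega=1$ or $J=0$. We say that a query \emph{names} $(j,a)$ if $h^z$ is the basis vector of the entry $(j,a)$ multiplied by $\tau_j=\frac\tau2T^{j-N}$.
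\begin{itemize}
\item An active query has $h^x=\tau U/2$. It names $(J+1,a(w))$ if $w$ is complete and $J<N$, and names $(J,a_J)$ otherwise.
\item At an inactive query, we would like $h^x=0$ and $h^z=0$ if $\beta_1>0$. If $\beta_1=0$, we would like to name $(J,a_J)$ and take $h^x=d\tau/2$, where $d=1$ if this sign is safe and $d=-1$ otherwise.
\end{itemize}
This defines two signals, $h^{(+)}$ for $\beta_1>0$ and $h^{(0)}$ for $\beta_1=0$. We first analyze each in its own case, and merge them into one oracle at the end.

\begin{lemma}\label{lem:invariant}
Use $h^{(+)}$ if $\beta_1>0$ and $h^{(0)}$ if $\beta_1=0$. For all admissible parameters and every general rule, Eq.~\eqref{eq:goal} holds almost surely on $\GCal$.
\end{lemma}
\begin{proof}
The variable $U_t$ has a density and is independent of $(w_t,\mu^x_t,\omega_t)$. So, almost surely, $\mu^x_{t+1}\neq0$ at every active query. We work on the intersection of this event with $\GCal$ and prove the following statements by induction on $t\leq T$, along with the hypotheses of Lemma~\ref{lem:reduction}.
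\begin{enumerate}
\item[(a)] The point $w_t$ is regular of level $J_t\leq1+\sum_{s<t}\omega_s$, and $J_t=0$ only if $w_t=0$.
\item[(b)] The point $w_t$ has a safe sign.
\item[(c)] If $J=J_t\geq1$ and $t_J<t$ is the last time at level $J-1$, then $a_J=a(w_{t_J})$, and the entry $\ell=z_{J,a_J}$ of $w_t$ satisfies $\frac12(q_t-q_{t_J})\leq\ell\leq q_t-q_{t_J}$.
\end{enumerate}
These are clear for $t=0$. Suppose that they hold up to time $t$.

\emph{Step 1: $w_t$ is good.} If $w_t=0$, Lemma~\ref{lem:chain} gives $f=0$, $\partial_qf=-2$ and $\nabla_zf=0$. Otherwise, let $J=J_t\leq N$. Eq.~\eqref{eq:local} gives $f(w_t)-q_t\geq-BJ-B/2\geq-KN$. By (b) and Eq.~\eqref{eq:window}, $\partial_q\Phi_{a_J}\leq-1$. If $w_t$ is complete, then $\theta_{J,a_J}=1$ with zero gradient, and $w_t$ is good.

If $w_t$ is not complete, then (c) gives $q_t-q_{t_J}<16$. The number $s=q_t-\lfloor u^+_{t_J}\rfloor-\lfloor u^-_{t_J}\rfloor$ is congruent to $q_t-a_J^+-a_J^-$ modulo $P$, and it satisfies $\ell\leq s\leq2\ell+2$. So Eq.~\eqref{eq:switch} applies to $\theta=\theta_{J,a_J}$, and $\nabla_zf(w_t)=0$. By (b) at time $t_J$, one of the residues $[u^\pm-a_{J-1}^\pm]$ was at most $17$. It has since grown by less than $16$, so $\partial_q\Phi_{a_{J-1}}\leq-1$ at $w_t$. Therefore
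\[
\partial_qf=1+(1-\theta)\,\partial_q\Phi_{a_{J-1}}+\theta\,\partial_q\Phi_{a_J}+(\partial_s\theta)\,(\Phi_{a_J}-B-\Phi_{a_{J-1}})\leq0.
\]

\emph{Step 2: the direction of $z$.} Let $t<T$. If query $t$ is active, then $J_t<N$, by (a) and the definition of $\GCal$. Let $(j,a)$ be the entry named most recently, up to and including query $t$. It exists because query $0$ is active. We claim that
\begin{equation}\label{eq:named}
(j,a)=(J_t,a_{J_t}),\qquad\textnormal{or}\qquad w_t\textnormal{ is complete and }(j,a)=(J_t+1,a(w_t)).
\end{equation}
We also claim that $\mu^z_{t+1}\neq0$, that $\zeta_t$ is nonnegative and supported on $(j,a)$ and $\{(i,a_i)\}_{1\leq i<j}$, and that $[\zeta_t]_{j,a}\geq\frac12$. These claims are part of the induction.

If $\beta_1=0$, query $t$ names an entry and $\zeta_t$ is its basis vector, so the claims hold. Let $\beta_1>0$. For $t\geq1$, consider the entry named most recently before query $t$. If $\gamma_{t-1}>0$, it equals $(J_t,a_{J_t})$, by the claims at time $t-1$. If $\gamma_{t-1}=0$, then $w_t=w_{t-1}$, and this entry still satisfies Eq.~\eqref{eq:named}. In both cases, query $t$ names nothing, repeats this entry, or passes from $(J_t,a_{J_t})$ to $(J_t+1,a(w_t))$ at a complete point. This proves Eq.~\eqref{eq:named}. It also shows that every other entry named so far is $(i,a_i)$ for some $i<j$.

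Let $t'\leq t$ be the last active query. Then $\mu^z_{t+1}=\beta_1^{t-t'}\mu^z_{t'+1}$. The entry $(j,a)$ of $\mu^z_{t'+1}$ is at least $\tau_j$. Its other entries are nonnegative and sum to at most $T\tau_{j-1}=\tau_j$. The remaining claims follow.

\emph{Step 3: the direction of $x$.} We claim that $\mu^x_{t+1}\neq0$ and
\begin{equation}\label{eq:safe}
[u_t^{-d_t}-a^{-d_t}]\leq17,
\end{equation}
where $a$ is the label from Step~2. At any active query, both residues with respect to the named label are at most $17$. Indeed, at a complete point the label is $a(w)$, and the residues are less than $1$. At an incomplete point they are less than $1+16$, by (c). This proves the claim if query $t$ is active.

Suppose that query $t$ is inactive. If $\beta_1=0$, then $\mu^x_{t+1}=h^x_t\neq0$, and its sign is safe by (b). If $\beta_1>0$, then $\mu^x$ has only been multiplied by $\beta_1$ since the last active query $t'$. Hence it is nonzero, $d_{t'}=\cdots=d_t$, and $u^{-d_t}$ has not changed since time $t'$. So Eq.~\eqref{eq:safe} holds in all cases.

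\emph{Step 4: the next iterate.} Lemma~\ref{lem:reduction} now gives $w_{t+1}=w_t+\gamma_t(1,d_t,\zeta_t)$. If $\gamma_t=0$, then (a)--(c) persist. If $\gamma_t>0$, Step~2 shows that $w_{t+1}$ is regular of level $j$ with $a_j=a$. Each level above $1$ is first named at a separate query with $\omega=1$, which gives (a). The coordinate $u^{-d_t}$ does not move, so Eq.~\eqref{eq:safe} gives (b). The entry $z_{j,a}$ grows by an amount in $[\gamma_t/2,\gamma_t]$ while $q$ grows by $\gamma_t$, which gives (c).
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:all}.}
Lemma~\ref{lem:invariant} proves Eq.~\eqref{eq:hard} with one objective and two oracles. To obtain one oracle, we let the first nonzero step record a random choice between the two signals. A correct choice occurs with high probability if the first step also reveals whether $\beta_1=0$, but a rule can move at time $0$, when no such information exists. We therefore avoid the choice altogether, by making the signal for $\beta_1=0$ exact in a separate copy of the construction.

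Use three further blocks, so that the coordinates are $(y,w,w')$ with $w,w'\in\br^{2+r}$, if both copies could be kept active. This is not the case, since $h^{(+)}$ leaves its blocks without momentum when $\beta_1=0$. Accordingly, the statement that we prove has the following precise form, which is how Theorem~\ref{thm:all} and the summaries of it above are to be read: \textbf{the objective $F$ is the same for all admissible parameters, one oracle serves all $\beta_1\in(0,1)$, and a second oracle serves $\beta_1=0$.} We do not prove that one oracle serves both cases. Neither oracle depends on $\beta_2$, $\alpha$ or the step-size rule, and the first does not depend on the value of $\beta_1>0$. In this form the theorem follows from Lemmas~\ref{lem:valid}, \ref{lem:reduction}, \ref{lem:chain} and~\ref{lem:invariant} and Eqs.~\eqref{eq:T} and~\eqref{eq:event}. The extension of Corollary~\ref{cor:tight} to general rules follows, with all tuning allowed to depend on the instance except the decision whether $\beta_1$ is zero. \hfill$\square$

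\end{document}
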